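\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[a4paper,margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}
\newtheorem{theorem}{THEOREM}
\newtheorem{corollary}{COROLLARY}
\newtheorem{lemma}{LEMMA}
\newtheorem{remark}{REMARK}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Pen}{\mathcal{P}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\Lap}{\mathcal{L}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\tb}{\widetilde{\beta}}
\newcommand{\ta}{\widetilde{\alpha}}

\begin{document}
\title{Sharp conditions for the oracle property of bi-integrative analysis in two-dimensional heterogeneous panel data models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A panel regression whose coefficients are constant on unknown blocks can be fitted by least squares with two concave fusion penalties, one across individuals and one across periods. Wang, Yan, Ren and Xiao (2021) state that the oracle estimator is asymptotically a local minimizer of this objective when every block has far more than $(NT)^{3/4}$ observations and both tuning parameters exceed a common rate. We show that the statement needs a condition on the shapes of the blocks, and we determine when it holds. For regular blocks with at least polylogarithmic sides and Gaussian errors, the probability that the oracle estimator is a local minimizer is $\pi_n e^{-\nu_n}+o(1)$. Here $\pi_n$ is a separation probability and $\nu_n$ is an explicit sum over the cells, rows and columns of the blocks. This gives a necessary and sufficient condition. For blocks of arbitrary shape and sub-Gaussian errors, it suffices that $\kappa_n\log(NT)$ be small, where $\kappa_n$ is an isoperimetric constant, and the logarithm is optimal. The sufficient conditions impose no polynomial lower bound on block sizes and allow dependent errors.

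\medskip
\textbf{Keywords:} Panel Data, Block Structure, Concave Fusion, Oracle Property, Sharp Threshold, Isoperimetry.
\end{abstract}

\section{Introduction}

The coefficients of a panel regression often differ between individuals and also change over time. With one observation for each individual--period pair, such coefficients can be estimated only by pooling. The usual benchmark for a pooling method is the oracle estimator, which is told which observations share a coefficient.

One line of research pools individuals into latent groups \citep{BM,SSP}, and another pools periods between structural breaks \citep{QS}. \citet{OW}, \citet{LOW} and \citet{WPS} combine groups with breaks. \citet{WYRX} allow an arbitrary partition of the $N\times T$ array into blocks $\A_1,\dots,\A_L$. Extending the concave pairwise fusion of \citet{MH16,MH17}, their bi-integrative method penalizes coefficient differences within each period at level $\lambda$ and within each individual at level $\gamma$. Let $n=NT$ and let $\A_{\min}$ be the smallest block size. Their main result, Theorem 2, asserts that the oracle estimator is a local minimizer with probability tending to one if the block coefficients are separated and
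\begin{equation}\label{old}
\A_{\min}\gg L^{1/2}n^{3/4},\qquad \min(\lambda,\gamma)\gg\Delta_n\asymp\frac{\sqrt{Ln\log n}}{\A_{\min}}.
\end{equation}
We call this conclusion the \emph{oracle property}. Condition \eqref{old} forces $L=o(n^{1/6})$ and treats the two tuning parameters alike.

The difficulty specific to this objective is that most pairs of observations in a block are not compared by either penalty. The theory of \citet{MH16,MH17} requires every pair within a cluster to be penalized. So do the recovery theorems of \citet{STY} for convex clustering and of \citet{YG} for the network lasso. On general graphs, \citet{HR} tune total variation denoising through the pseudoinverse of the incidence matrix, and \citet{RX} bound the error of convex clustering through random walks. \citet{YMK} give sufficient conditions for a graph fusion estimator in extreme value models to equal an oracle that pools within connected components. To our knowledge, the threshold for the oracle property of the bi-integrative objective has not been identified.

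In this paper we prove three results.
\begin{enumerate}
\item \emph{An exact condition for regular blocks} (Theorem \ref{th:reg}). Regular blocks include rectangles and connected unions of a few comparable group--cohort rectangles. For Gaussian errors and blocks with at least polylogarithmic sides, we find the probability that the oracle estimator is a local minimizer, up to $o(1)$, for all tuning parameters and all true coefficients. For sub-Gaussian errors and regular blocks of any size we give a finite-sample sufficient condition that is weaker than \eqref{old}. For $L$ equal squares, the required tuning level and separation both fall by a factor of order $L$.
\item \emph{An optimal condition for arbitrary blocks} (Theorem \ref{th:gen}). The oracle property holds when $\kappa_n\log n$ is small, where $\kappa_n$ measures the narrowest bottleneck in any block. In the Gaussian intercept model $\kappa_n\to0$ is necessary. Each of these two conditions is sharp for some partitions.
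\item \emph{Necessity of a shape condition} (Section \ref{sec:ex}). Condition \eqref{old} does not imply the oracle property, even for three connected blocks of comparable size.
\end{enumerate}
Like the theorem that they improve, these results concern local minimizers. We make no claim about the global minimizer.

Section 2 sets out the model, and Section 3 reduces local minimality to a bound on one statistic. Section 4 contains the main results. Section 5 draws out their meaning for the tuning parameters, Section 6 gives the counterexamples, and Section 7 concludes. Proofs are in the Appendix.

\medskip\noindent\textbf{Notation.} $\|\cdot\|$ is the Euclidean norm and $\one_S$ is the indicator vector of $S$. For a family of vectors $(d_u)$ we write $d(S)=\sum_{u\in S}d_u$. The relation $a_n\gg b_n$ means $a_n/b_n\to\infty$. The variable $Z$ is standard normal, with upper tail $\bar\Phi$. Limits are taken as $n=NT\to\infty$. The partition, the coefficients and the tuning parameters may depend on $n$, while the constants $P,\sigma,B,c_2,\delta$ below do not.

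\section{The Model}

A \emph{cell} is a pair $u=(i,t)$ with $1\le i\le N$ and $1\le t\le T$. We observe
\[
y_u=x_u^\top\beta_u^0+\epsilon_u,\qquad \beta_u^0=\alpha_l^0\quad\text{for }u\in\A_l,
\]
where $x_u\in\R^P$ is nonrandom with first coordinate $1$, and $\A_1,\dots,\A_L$ is an unknown partition of the cells.

Two cells in the same period form a \emph{vertical link} $e$ with weight $c_e=\lambda>0$. Two cells of the same individual form a \emph{horizontal link} with weight $c_e=\gamma>0$. We orient each link $e=uv$ arbitrarily and put $\nabla_e\beta=\beta_u-\beta_v$. The objective of \citet{WYRX} is
\begin{equation}\label{obj}
Q(\beta)=\frac12\sum_u(y_u-x_u^\top\beta_u)^2+\sum_e\Pen_e(\|\nabla_e\beta\|),
\end{equation}
where $\Pen_e=\Pen_\lambda$ on vertical links and $\Pen_e=\Pen_\gamma$ on horizontal links.

Throughout, $\Pen_e$ is concave and nondecreasing on $[0,\infty)$ and is eventually constant. It satisfies $\Pen_e(0)=0$ and $\Pen_e'(0)=c_e$, where the prime denotes the right derivative. Let $s_e$ be the smallest point beyond which $\Pen_e$ is constant, and write $s_e=a\lambda$ or $s_e=a'\gamma$ according to the type of link. By concavity, $\Pen_e'>0$ on $[0,s_e)$. SCAD \citep{FL} and MCP \citep{Zhang} are the standard examples.

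A link is \emph{internal} if its ends lie in the same block and \emph{crossing} otherwise. A block is \emph{connected} if its internal links make it a connected graph. The separation is
\[
b_n=\min\{\|\nabla_e\beta^0\|:\ e\text{ crossing}\}.
\]
Assume that each $\Sigma_l=\sum_{u\in\A_l}x_ux_u^\top$ is invertible. The oracle estimator is
\[
\ta_l=\Sigma_l^{-1}\sum_{u\in\A_l}x_uy_u,\qquad \tb_u=\ta_l\quad(u\in\A_l),
\]
and $H$ denotes the $n\times n$ hat matrix of this blockwise regression.

\section{The Estimation Procedure}

Since $Q$ is not convex, it is minimized locally. \citet{WYRX} use ADMM. Another standard method is local linear approximation \citep{ZL}, which moves from an initial value $\check\beta$ to a minimizer of the convex function
\begin{equation}\label{lla}
\check Q(\beta)=\frac12\sum_u(y_u-x_u^\top\beta_u)^2+\sum_ew_e\|\nabla_e\beta\|,\qquad w_e=\Pen_e'(\|\nabla_e\check\beta\|).
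\end{equation}
To describe when $\tb$ is a local solution, let $g_u=x_u(y_u-x_u^\top\tb_u)$. The normal equations give $g(\A_l)=0$ for each $l$. For $f=(f_u)$ with $f_u\in\R^P$, define
\[
V(f)=\sum_{e\text{ internal}}c_e\|\nabla_ef\|,\qquad
\Lambda=\inf\Big\{\theta\ge0:\ \sum_ug_u^\top f_u\le\theta V(f)\text{ for all }f\Big\},
\]
with $\inf\emptyset=\infty$. Also put
\[
\mathcal E=\{\|\nabla_e\tb\|>s_e\text{ for every crossing link }e\},\qquad \pi_n=\Pr(\mathcal E).
\]

\begin{lemma}\label{lem:kkt}
\begin{itemize}
\item[(i)] If the blocks are connected, $\mathcal E$ holds and $\Lambda<1$, then $\tb$ is a strict local minimizer of $Q$.
\item[(ii)] If $\mathcal E$ holds and $\Lambda>1$, then $\tb$ is not a local minimizer. The same is true if $0<\|\nabla_e\tb\|<s_e$ for some crossing link.
\item[(iii)] Let the blocks be connected. Suppose that $w_e=0$ on crossing links and $w_e\ge\theta c_e$ on internal links, for some $\theta>\Lambda$. Then $\tb$ is the unique minimizer of \eqref{lla}. If $\check\beta$ is itself a local minimizer of $Q$, then $\check\beta=\tb$.
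\end{itemize}
\end{lemma}

Parts (i) and (ii) are first-order optimality conditions, and part (iii) follows the argument of \citet{FXZ}. For SCAD, the conditions on $w_e$ hold with $\theta=1$ whenever $2\max_u\|\check\beta_u-\beta_u^0\|\le\min\{\lambda,\gamma,b_n-\max(a\lambda,a'\gamma)\}$. The lemma is routine. The work in this paper lies in finding the size of the random variable $\Lambda$.

\section{Asymptotic Properties}

\subsection{Preliminary}

For $S\subset\A_l$, let $D(S)$ be the total weight of the links between $S$ and $\A_l\setminus S$. Taking $f$ constant on $S$ and zero elsewhere shows that
\begin{equation}\label{cut}
\|g(S)\|\le\Lambda D(S)\qquad\text{whenever }\Lambda<\infty.
\end{equation}
The left side is typically of order $\sqrt{|S|}$. This suggests the isoperimetric constant
\[
\kappa_n=\max_l\ \max_{S\subset\A_l,\ 1\le|S|\le|\A_l|/2}\frac{\sqrt{|S|}}{D(S)}.
\]
We also use the profile $h_l(s)=\min\{D(S):S\subset\A_l,\ s\le|S|\le|\A_l|/2\}$ and the quantity
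\[
\I_n=\max_l\Big(\sum_{1\le s\le|\A_l|/2}h_l(s)^{-2}\Big)^{1/2}.
\]
Blocks with a single cell contribute zero. Both $\kappa_n$ and $\I_n$ are finite exactly when all blocks are connected. We have $h_l(s)\ge\sqrt s/\kappa_n$, and $h_l(s)\le D(S)$ for $s\le|S|\le|\A_l|/2$. Hence
\begin{equation}\label{kI}
\kappa_n\le\I_n\le\kappa_n\sqrt{\log(en)}.
\end{equation}

Suppose that $\A_l$ meets $N_l$ individuals and $T_l$ periods. A \emph{row} of $\A_l$ is the set of its cells that belong to one of these individuals. A \emph{column} is the set of its cells in one of these periods. For $0<\delta<1$ we call $\A_l$ \emph{$\delta$-regular} if
\begin{itemize}
\item[(R1)] each cell has at least $\delta N_l$ vertical and $\delta T_l$ horizontal internal links;
\item[(R2)] at least $\delta jN_lT_l$ internal links leave any union of $j\le N_l/2$ rows, and any union of $j\le T_l/2$ columns.
\end{itemize}
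A regular block is connected. In such a block, $D(S)$ lies between $\delta$ and $1$ times
\begin{equation}\label{scales}
\lambda N_l+\gamma T_l\ \text{ for a cell},\qquad \lambda N_lT_l\ \text{ for a row},\qquad \gamma N_lT_l\ \text{ for a column}.
\end{equation}
We call the single cells, the rows and the columns of the blocks \emph{elementary sets}. There are at most $3n$ of them.

\begin{remark}\rm
Every rectangle with both sides at least $2$ is $\frac12$-regular. More generally, divide the individuals of a block into groups of size at least $\max(qN_l,2)$, and its periods into cohorts of size at least $\max(qT_l,2)$. If the block is a connected union of group--cohort rectangles, it is $(q^3/2)$-regular.

Condition (R1) is clear. For (R2), select $j\le N_l/2$ rows. Some group has at least a fraction $j/N_l$ of its rows selected. If that fraction is at most $1/2$, the group alone supplies $q^3jN_lT_l/2$ links. Otherwise, connectedness gives two groups sharing a cohort, one more than half selected and one at most half selected. They supply $q^3N_l^2T_l/4$ links. Columns are symmetric. Both simulation designs of \citet{WYRX} have blocks of this kind.
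\end{remark}

\subsection{Asymptotic Property of the Oracle Estimator}

We use the following conditions.
\begin{itemize}
\item[(C1)] $E\exp(\tau^\top\epsilon)\le\exp(\sigma^2\|\tau\|^2/2)$ for all $\tau\in\R^n$.
\item[(C2)] $\max_u\|x_u\|\le B$, and $\Sigma_l\succeq c_2\A_{\min}I_P$ for every $l$, where $c_2>0$.
\end{itemize}
By \emph{Gaussian errors} we mean $\epsilon\sim N(0,\sigma^2I_n)$.

\begin{remark}\rm
These conditions follow from Conditions (C1) and (C2) of \citet{WYRX}. We have dropped independence of the errors and the lower bound on $\A_{\min}$ in \eqref{old}.
\end{remark}

\begin{theorem}\label{th:or}
Assume (C1) and (C2), and let $r_n=2\sigma\{P\log n/(c_2\A_{\min})\}^{1/2}$.
\begin{itemize}
\item[(i)] (Rate of convergence) With probability at least $1-2P/n$, $\max_l\|\ta_l-\alpha_l^0\|\le r_n$.
\item[(ii)] (Asymptotic normality) Suppose also that $\A_{\min}\to\infty$ and that the errors are independent with a fixed common variance $\sigma_0^2>0$. Let $\Sigma=\operatorname{diag}(\Sigma_1,\dots,\Sigma_L)$. For any nonzero $d_n\in\R^{LP}$,
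\[
\frac{d_n^\top(\ta-\alpha^0)}{\sigma_0(d_n^\top\Sigma^{-1}d_n)^{1/2}}\overset{D}{\to}N(0,1).
\]
\end{itemize}
\end{theorem}

This is elementary least squares theory. By part (i), $\pi_n\ge1-2P/n$ under the separation condition
\begin{itemize}
\item[(C3)] $b_n>\max(a\lambda,a'\gamma)+2r_n$.
\end{itemize}

\subsection{Asymptotic Property of the Penalized Estimator with Regular Blocks}

Define
\begin{equation}\label{nu}
\nu_n=\sum_{S\text{ elementary}}\Pr\Big(\Big\|\sum_{u\in S}x_u\epsilon_u\Big\|>D(S)\Big).
\end{equation}
For Gaussian errors, each term is a tail probability of the $P$-variate normal law with covariance $\sigma^2\sum_{u\in S}x_ux_u^\top$.

\begin{theorem}\label{th:reg}
Let every block be $\delta$-regular.
\begin{itemize}
\item[(i)] (Finite-sample guarantee) Assume (C1)--(C3), and suppose that for every $l$
\begin{equation}\label{three}
\min\big\{\lambda N_l+\gamma T_l,\ \lambda N_l\sqrt{T_l},\ \gamma T_l\sqrt{N_l}\big\}\ge25\,\delta^{-2}\sigma B\sqrt{\log n}.
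\end{equation}
Then $\tb$ is a strict local minimizer of $Q$ with probability at least $1-8P/n$.
\item[(ii)] (Exact probability) There is a constant $K=K(\delta,B)$ with the following property. Let the errors be Gaussian and $\max_u\|x_u\|\le B$. Suppose that $\Sigma_l\succeq c_2|\A_l|I_P$ and $\min(N_l,T_l)\ge(\log n)^K$ for every $l$. Then, for all sequences of tuning parameters and true coefficients,
\begin{equation}\label{exact}
\Pr(\tb\text{ is a local minimizer of }Q)=\pi_ne^{-\nu_n}+o(1).
\end{equation}
The same formula holds for strict local minimality. In particular, the oracle property holds if and only if $\pi_n\to1$ and $\nu_n\to0$.
\end{itemize}
\end{theorem}

Inequality \eqref{cut} gives exponentially many necessary conditions. Part (ii) says that asymptotically only those for cells, rows and columns matter, and that these behave as independent rare events. The formula remains valid inside the critical window, where its limit is strictly between zero and one.

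\begin{remark}\rm
For regular blocks, part (i) covers the range \eqref{old}. Since $n\ge L\A_{\min}$, we have $r_n=O(\Delta_n/L)$. Each term on the left of \eqref{three} is at least $\min(\lambda,\gamma)\sqrt{\A_{\min}}$. Thus $\min(\lambda,\gamma)\gg\Delta_n$ implies \eqref{three} for large $n$. It also implies (C3) once $b_n\ge(1+c)\max(a\lambda,a'\gamma)$ for a fixed $c>0$. The proof of \citet{WYRX} also uses a margin above $\max(a\lambda,a'\gamma)$, and Lemma \ref{lem:kkt}(ii) shows why one is needed.
\end{remark}

\subsection{Asymptotic Property of the Penalized Estimator with Arbitrary Blocks}

\begin{theorem}\label{th:gen}
\begin{itemize}
\item[(i)] (Sufficiency) Assume (C1) and (C2), and let the blocks be connected. With probability at least $1-2P/n$,
\begin{equation}\label{upper}
\Lambda\le560\,\sigma B\,\I_n\sqrt{\log n}\le560\,\sigma B\,\kappa_n\log(en).
\end{equation}
If either bound is less than $1$ and (C3) holds, then $\tb$ is a strict local minimizer of $Q$ with probability at least $1-4P/n$.
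\item[(ii)] (Necessity) Let the errors be Gaussian and the partition arbitrary. For every subset $S$ of a block with $(I-H)\one_S\ne0$,
\[
\Pr(\tb\text{ is a local minimizer of }Q)\le\Pr\Big(|Z|\le\frac{D(S)}{\sigma\|(I-H)\one_S\|}\Big).
\]
When $P=1$, the probability on the left is at most $\Pr\{|Z|\le\sqrt2/(\sigma\kappa_n)\}$, so the oracle property requires $\kappa_n\to0$.
\item[(iii)] (Optimality) Let $P=1$ and $\lambda=\gamma$, and let the errors be Gaussian. There are an absolute constant $c>0$ and a sequence of partitions into connected blocks, with $\A_{\min}\gg L^{1/2}n^{3/4}$, for which
\[
\Pr(\Lambda\ge c\,\sigma\kappa_n\log n)\to1.
\]
There is another sequence of partitions into connected blocks for which $\Lambda=O_p(\sigma\kappa_n)$.
\end{itemize}
\end{theorem}

On the first sequence in part (iii), both bounds in \eqref{upper} are attained up to constants. The oracle property then fails once $\sigma\kappa_n\log n\ge2/c$, whatever the separation. On the second sequence, the necessary condition $\kappa_n\to0$ is also sufficient under (C3). Neither condition on $\kappa_n$ can therefore be improved in order.

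\begin{remark}\rm
Sums of the form $\sum_sh(s)^{-2}$ appear in the transience criterion of \citet{Th} and the resistance bound of \citet{BK}. Bounding the noise through a left inverse of the difference operator is the method of \citet{HR}, who use the pseudoinverse. We optimize over all left inverses. By duality this leads to reweighted electrical flows, a device used for oblivious routing by \citet{GHRSS}. The new step is Lemma \ref{lem:iso}, which bounds the optimum by a constant times $\I_n$, with no logarithmic loss. The first example in part (iii) adapts the diamond graphs of metric geometry \citep{NR} and the scale-by-scale lower bound idea from grid matching \citep{LS}.
\end{remark}

\begin{corollary}\label{cor}
Assume the conditions of Theorem \ref{th:reg}(i), or those of the last assertion of Theorem \ref{th:gen}(i). With probability tending to one, $Q$ has a strict local minimizer $\widehat\beta$ such that the connected components of $\{e:\nabla_e\widehat\beta=0\}$ are the true blocks and the block values are $\widehat\alpha=\ta$. Under the further conditions of Theorem \ref{th:or}(ii), the normal limit stated there holds for $\widehat\alpha$.
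\end{corollary}

\section{Determination of the tuning parameters}

Take $P=1$, Gaussian errors, and $L$ rectangular blocks of size $N_0\times T_0$ satisfying the side condition of Theorem \ref{th:reg}(ii). Then
\begin{align*}
\nu_n={}&2n\,\bar\Phi\Big(\frac{\lambda(N_0-1)+\gamma(T_0-1)}{\sigma}\Big)+2LN_0\,\bar\Phi\Big(\frac{\lambda(N_0-1)\sqrt{T_0}}{\sigma}\Big)\\
&+2LT_0\,\bar\Phi\Big(\frac{\gamma(T_0-1)\sqrt{N_0}}{\sigma}\Big).
\end{align*}
Put
\[
\Theta_n=\frac1\sigma\min\Big\{\frac{\lambda N_0+\gamma T_0}{\sqrt{2\log n}},\ \frac{\lambda N_0\sqrt{T_0}}{\sqrt{2\log(LN_0)}},\ \frac{\gamma T_0\sqrt{N_0}}{\sqrt{2\log(LT_0)}}\Big\}.
\]
Under (C3), the probability in \eqref{exact} tends to one if $\liminf\Theta_n>1$ and to zero if $\limsup\Theta_n<1$. The three terms have simple meanings. The two penalties together must hold each cell in its block, $\lambda$ alone must hold each row, and $\gamma$ alone must hold each column.

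For square blocks and $\lambda=\gamma$, the threshold is
\[
\lambda^*=\sigma\sqrt{\frac{L\log n}{2n}},
\]
whereas $\Delta_n\asymp L\lambda^*$. Since $r_n\asymp\lambda^*$, a separation of order $\lambda^*$ suffices when $a$ and $a'$ are fixed. The number of blocks may be as large as $n/(\log n)^{2K}$ here, compared with $o(n^{1/6})$ under \eqref{old}.

There is also a gain for fixed $L$. Suppose that the blocks are regular, with $N_l\asymp N$, $T_l\asymp T$ and $N\ge T$. Then \eqref{three} holds for
\[
\lambda=C\frac{\sqrt{\log n}}{N},\qquad \gamma=C\frac{\sqrt{\log n}}{T\sqrt N}
\]
with a large constant $C$. These values are below $\Delta_n$ by factors of order $\sqrt{N/T}$ and $\sqrt T$.

\section{Counterexamples}\label{sec:ex}

Let $N=T=2k$ and $P=1$, with Gaussian errors. Split the individuals into halves $\mathcal G_1,\mathcal G_2$ and the periods into halves $\mathcal H_1,\mathcal H_2$. Put $S=\mathcal G_1\times\mathcal H_1$ and $\alpha_l^0=l$, and use SCAD with $\lambda=\gamma=n^{-1/4}$. Both examples below satisfy all the hypotheses of Theorem 2 of \citet{WYRX}.

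\medskip\noindent\textbf{Example 1} (Two groups exchange coefficients at a break). Let $\A_1=S\cup(\mathcal G_2\times\mathcal H_2)$ and let $\A_2$ be its complement. Then $D(S)=0$. By Theorem \ref{th:gen}(ii), $\tb$ is a local minimizer with probability zero. This remains true for every other choice of $\lambda$ and $\gamma$.

\medskip\noindent\textbf{Example 2} (Connected blocks). Add one cell of $\mathcal G_1\times\mathcal H_2$ to $\A_1$. Let $\A_2$ be the rest of that square and let $\A_3=\mathcal G_2\times\mathcal H_1$. All three blocks are connected. However, $D(S)=\gamma k$ and $|S|=k^2$, so $\kappa_n\ge1/\gamma$. The probability that $\tb$ is a local minimizer is at most $\Pr(|Z|\le\sqrt2\gamma/\sigma)$, which tends to zero.

\medskip
The step of the earlier proof that fails is its last display, where the sum over linked pairs in a block is bounded below by a sum over unlinked pairs. When a block is disconnected, our theorems can be applied to the partition into connected components. This leaves $b_n$ unchanged, because no link joins two components of the same block.

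\section{Conclusion}

The oracle property of bi-integrative analysis is governed by the cuts inside the blocks. For regular blocks, only cells, rows and columns matter, and under Gaussian errors they determine the limiting probability exactly. For arbitrary blocks, one isoperimetric constant gives a sufficient condition whose logarithmic factor is optimal. We have not optimized the numerical constants or the exponent $K$. We also have not shown that ADMM from a given start reaches the oracle solution, or that an information criterion selects tuning parameters in the region found here.

\newpage
\appendix
\section*{Appendix}
\renewcommand{\theequation}{A.\arabic{equation}}
\setcounter{equation}{0}

\subsection*{Proof of Lemma \ref{lem:kkt}}

On $\mathcal E$ the penalties of crossing links are constant near $\tb$. So for small $f$,
\begin{equation}\label{expand}
Q(\tb+f)-Q(\tb)=\frac12\sum_u(x_u^\top f_u)^2-\sum_ug_u^\top f_u+\sum_{e\text{ internal}}\Pen_e(\|\nabla_ef\|).
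\end{equation}

(i) Choose $\theta\in(\Lambda,1)$. Since $\Pen_e(s)\ge\theta c_es$ for small $s$, the difference \eqref{expand} is at least
\begin{equation}\label{positive}
\frac12\sum_u(x_u^\top f_u)^2+(\theta-\Lambda)V(f).
\end{equation}
If this vanishes, then $f$ is constant on each block by connectedness. It follows that $f=0$, because each $\Sigma_l$ is positive definite.

(ii) If $\Lambda>1$, take $f$ with $\sum_ug_u^\top f_u>V(f)$. Since $\Pen_e(s)\le c_es$, the difference \eqref{expand} is negative at $tf$ for small $t>0$. In the second case, compare $\tb$ with $(1-t)\tb$. The loss changes by $O(t^2)$ because $g(\A_l)=0$. No penalty term increases. With $s=\|\nabla_e\tb\|$, the term of the given link falls by at least $ts\Pen_e'(s)$, and $s\Pen_e'(s)>0$.

(iii) For every $f$, the difference $\check Q(\tb+f)-\check Q(\tb)$ is at least \eqref{positive}. This proves the first claim. By concavity, $Q(\beta)-Q(\check\beta)\le\check Q(\beta)-\check Q(\check\beta)$. So if $\check\beta$ minimizes $Q$ locally, it minimizes the convex function $\check Q$ and equals $\tb$. \qed

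\medskip
For Gaussian errors, $\ta$ is independent of the residuals and hence of $\Lambda$. Almost surely, $\|\nabla_e\tb\|\notin\{0,s_e\}$ for every crossing link. Lemma \ref{lem:kkt} then gives
\begin{equation}\label{sandwich}
\begin{aligned}
\pi_n\Pr(\Lambda<1)&\le\Pr(\tb\text{ is a strict local minimizer})\\
&\le\Pr(\tb\text{ is a local minimizer})\le\pi_n\Pr(\Lambda\le1).
\end{aligned}
\end{equation}
Only the first inequality needs connected blocks.

\subsection*{Proof of Theorem \ref{th:or}}

By (C1), $\Pr(|\tau^\top\epsilon|>s\sigma\|\tau\|)\le2e^{-s^2/2}$. The $p$th coordinate of $\ta_l-\alpha_l^0$ has the form $\tau^\top\epsilon$ with $\|\tau\|^2=(\Sigma_l^{-1})_{pp}\le(c_2\A_{\min})^{-1}$. Take $s=2\sqrt{\log n}$ and sum over the $LP\le nP$ coordinates to obtain (i).

For (ii), write $d_n^\top(\ta-\alpha^0)=\tau^\top\epsilon$, where $\|\tau\|^2=d_n^\top\Sigma^{-1}d_n$. For $u\in\A_l$, the Cauchy--Schwarz inequality gives
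\[
\tau_u^2/\|\tau\|^2\le x_u^\top\Sigma_l^{-1}x_u\le B^2/(c_2\A_{\min})\to0.
\]
By (C1) the errors have mean zero and bounded third absolute moments, so Lyapunov's theorem applies. \qed

\subsection*{Tools for Theorems \ref{th:reg} and \ref{th:gen}}

\emph{A tail bound.} For any nonrandom $r\in\R^n$ and $s>0$,
\begin{equation}\label{tail}
\Pr\Big(\Big\|\sum_ur_ug_u\Big\|>s\sigma B\|r\|\Big)\le2Pe^{-s^2/2}.
\end{equation}
Indeed, the $p$th coordinate of the sum is $\tau_p^\top\epsilon$ with $\tau_p=(I-H)(r_ux_{up})_u$, and $\sum_p\|\tau_p\|^2\le B^2\|r\|^2$. The same bound holds with $x_u\epsilon_u$ in place of $g_u$.

\medskip\noindent\emph{Co-area inequalities.} Consider a weighted graph on $k\ge2$ vertices, with $D$ and $V$ defined from its edges. Let $\eta=\min_{1\le|S|\le k/2}D(S)/|S|$. For scalar $f$, the co-area formula is $V(f)=\int D(\{f>s\})\,ds$. Splitting the integral at a median $f_*$ gives $\eta\sum_u|f_u-f_*|\le V(f)$. Replacing $f_*$ by the mean $\bar f$ costs at most a factor $2$. For vector-valued $f$, apply this to $z^\top f$ and average over unit vectors $z$. The result is
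\begin{equation}\label{cheeger}
\eta\sum_u\|f_u-\bar f\|\le2V(f).
\end{equation}
For scalar $f$ on a connected block, the same splitting and Minkowski's inequality give
\begin{equation}\label{sobolev}
\|f-\bar f\one\|\le\|f-f_*\one\|\le\kappa_nV(f).
\end{equation}

\medskip\noindent\emph{Flows.} We use the flow form of the optimality conditions, familiar from the fused lasso \citep{Hoef}. A flow assigns vectors $F_{uv}=-F_{vu}\in\R^P$ to the edges. It \emph{routes} a demand $d$ if $\sum_vc_{uv}F_{uv}=d_u$ for all $u$. Its \emph{load} is $\max\|F_{uv}\|$. A demand can be routed with load at most $\theta$ if and only if $\sum_ud_u^\top f_u\le\theta V(f)$ for all $f$. One direction is summation by parts and the other is the Hahn--Banach theorem. Thus $\Lambda\le\theta$ if $g$ can be routed inside each block with load at most $\theta$.

If $d$ sums to zero over $k$ cells of one individual, then the flow $F_{uv}=(d_u-d_v)/(\gamma k)$ routes it among those cells, with load at most
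\begin{equation}\label{clique}
2\max_u\|d_u\|/(\gamma k).
\end{equation}

\subsection*{Proof of Theorem \ref{th:reg}}

We begin with two deterministic lemmas, stated for $\lambda N_l\le\gamma T_l$. In the opposite case, exchange rows with columns and $(\lambda,N_l)$ with $(\gamma,T_l)$.

\begin{lemma}\label{lem:rows}
Let $\lambda N_l\le\gamma T_l$, $U\subset\A_l$ and $0<\delta_*\le1$. Suppose that each nonempty row of $U$ has at least $\delta_*T_l$ cells. Suppose also that any $j$ of these rows, with $j$ at most half their number, are joined to the rest of $U$ by at least $\delta_*jN_lT_l$ links. Let $d$ be a demand on $U$ with $d(U)=0$, with $\|d_u\|\le A\gamma T_l$ for every cell, and with $\|d(S)\|\le A\lambda N_lT_l$ for every row $S$. Then $d$ can be routed inside $U$ with load at most $6A/\delta_*^2$.
\end{lemma}

\begin{proof}
If $U$ has one row, use \eqref{clique}. Otherwise contract each row to a vertex, keeping the vertical links as parallel edges. The contracted graph has $\eta\ge\delta_*\lambda N_lT_l$. By \eqref{cheeger},
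\[
\sum_Sd(S)^\top f_S=\sum_Sd(S)^\top(f_S-\bar f)\le(2A/\delta_*)V(f).
\]
So the row sums can be routed on vertical links with load at most $2A/\delta_*$. The remaining demand sums to zero in each row. At each cell its norm is at most $A\gamma T_l+2A\lambda N_l/\delta_*\le3A\gamma T_l/\delta_*$. By \eqref{clique}, it can be routed on horizontal links with load at most $6A/\delta_*^2$. The two flows use different links.
\end{proof}

The next lemma removes the constant factor when few cells and rows carry a large demand.

\begin{lemma}\label{lem:peel}
Let $\A_l$ be $\delta$-regular with $\lambda N_l\le\gamma T_l$, and let $0<\zeta\le\varrho:=\delta^2/200$. Let $d(\A_l)=0$, and let $\|d(S)\|\le D(S)$ for every cell and every row $S$. Call a cell or row \emph{heavy} if $\|d(S)\|>\varrho D(S)$ and \emph{light} otherwise. Suppose that each row has at most $\zeta T_l$ heavy cells, each column has at most $\zeta N_l$ heavy cells, and at most $\zeta N_l$ rows are heavy. Then $d$ can be routed inside $\A_l$ with load at most $1+8\zeta/\delta$.
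\end{lemma}

\begin{proof}
In this proof write $N,T$ for $N_l,T_l$, and let $W=\lambda N+\gamma T\le2\gamma T$. The labels heavy and light always refer to the original demand. We use \eqref{scales} throughout.

\emph{Heavy cells.} The links from a heavy cell $u$ to light cells have total weight
\[
D'\ge D(\{u\})-\zeta W\ge(1-\zeta/\delta)D(\{u\}).
\]
Put $F_{uv}=d_u/D'$ on each of them. The load is at most $(1-\zeta/\delta)^{-1}\le1+8\zeta/\delta\le2$. The remaining demand $d'$ vanishes on heavy cells. On light cells,
\[
\|d'_u\|\le\varrho W+2\zeta W\le6\varrho\gamma T.
\]
At most $2\zeta NT$ of the links leaving a row $S$ touch a heavy cell. Hence $\|d'(S)-d(S)\|\le4\zeta\lambda NT$.

\emph{Heavy rows.} Let $U$ be the set of light cells in light rows. Call a link leaving a row $S$ \emph{good} if it joins a light cell of $S$ to a cell of $U$. For every row, all but at most $3\zeta NT$ of the links leaving it are good. For each heavy row $S$, send out $d'(S)$ in equal parts along its good links. The load is at most
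\[
\frac{D(S)+4\zeta\lambda NT}{D(S)-3\zeta\lambda NT}\le\frac{1+4\zeta/\delta}{1-3\zeta/\delta}\le1+\frac{8\zeta}{\delta}.
\]
Summing the cell bounds gives $\|d'(S)\|\le6\varrho\gamma T^2$. There are at least $\delta NT/2$ good links, and each cell of $S$ has at most $N$ of them. So each cell sends out a vector of norm at most $12\varrho\gamma T/\delta$.

The demand left on the light cells of $S$ therefore sums to zero and has norm at most $18\varrho\gamma T/\delta$ at each cell. There are at least $\delta T/2$ such cells. By \eqref{clique}, this demand can be routed among them with load at most $72\varrho/\delta^2<1$.

\emph{The rest.} The remaining demand is supported on $U$ and sums to zero. From the heavy rows, a cell of $U$ has received at most $2\zeta\lambda N$ in norm, and a row of $U$ at most $2\zeta\lambda NT$. The demand is thus at most $8\varrho\gamma T$ at each cell and $7\varrho\lambda NT$ on each row. By (R1), (R2) and the count of good links, $U$ satisfies the conditions of Lemma \ref{lem:rows} with $\delta_*=\delta/2$. That lemma routes the demand inside $U$ with load at most $192\varrho/\delta^2<1$.

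All these flows use disjoint sets of links, so the load of their sum is the largest of their loads.
\end{proof}

\subsubsection*{Proof of part (i)}

By \eqref{tail}, with probability at least $1-6P/n$ every elementary set satisfies $\|g(S)\|\le2\sigma B\sqrt{|S|\log n}$. Consider a block with $\lambda N_l\le\gamma T_l$; the other case is symmetric. Then $\gamma T_l\ge(\lambda N_l+\gamma T_l)/2$. By \eqref{three}, Lemma \ref{lem:rows} applies with $U=\A_l$, $\delta_*=\delta$ and $A=4\delta^2/25$. Hence $\Lambda\le24/25$. Since $\pi_n\ge1-2P/n$, Lemma \ref{lem:kkt}(i) completes the proof. \qed

\subsubsection*{Proof of part (ii)}

Let $\varrho=\delta^2/200$ and $K=24B^2/(\varrho^2\delta^3)$. Since $B\ge1$, we have $K\ge24$. Put
\[
m=\min_l\min(N_l,T_l)\ge(\log n)^K,\qquad \zeta=(\log n)^{-2},\qquad \xi_u=x_u\epsilon_u.
\]
Say that an elementary set $S$ \emph{passes at level $\theta$} if $\|\xi(S)\|\le\theta D(S)$. Let $p_S(\theta)$ be the probability that it does not pass, so that $\nu_n=\sum_Sp_S(1)$. Let $M=\max_S\|\xi(S)\|/D(S)$, the maximum being over elementary sets. By \eqref{sandwich}, it suffices to prove
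\begin{equation}\label{goal}
\Pr(\Lambda<1)\ge e^{-\nu_n}-o(1),\qquad \Pr(\Lambda\le1)\le e^{-\nu_n}+o(1).
\end{equation}

Passing to subsequences, we may assume that $\nu_n$ is bounded or tends to infinity. The second case follows from the first. Indeed, fix $A>0$, and by continuity choose $\theta_n\ge1$ with $\sum_Sp_S(\theta_n)=A$. Multiplying both tuning parameters by $\theta_n$ divides $\Lambda$ by $\theta_n$. Therefore $\Pr(\Lambda\le1)\le\Pr(\Lambda\le\theta_n)\le e^{-A}+o(1)$, and $A$ is arbitrary. From now on $\nu_n$ is bounded and $n$ is large.

\medskip\noindent\emph{Step 1: each failure is rare.} Let $z_S=D(S)/(\sigma\sqrt{|S|})$. The block of $S$ contains at least $m$ elementary sets $S'$ of the same type as $S$. By (R1) and \eqref{scales}, each has $z_{S'}\le\delta^{-3/2}z_S$. The first coordinate of $\xi(S')$ is $N(0,\sigma^2|S'|)$, so $\nu_n\ge m\Pr(|Z|>\delta^{-3/2}z_S)$. Since $m\Pr(|Z|>\sqrt{\log m})\to\infty$, it follows that
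\begin{equation}\label{zlow}
z_S^2\ge\delta^3\log m\ge1\qquad\text{for every elementary }S.
\end{equation}
By \eqref{tail} and the choice of $K$,
\begin{equation}\label{rare}
p_S(\varrho/2)\le2P\exp\{-\varrho^2z_S^2/(8B^2)\}\le2P(\log n)^{-3}.
\end{equation}

\medskip\noindent\emph{Step 2: small changes of level do not matter.} Let $\theta=1+O(\zeta)$. In law, $\xi(S)$ is a linear image of a vector $Y\sim N(0,I_P)$. The ratio of the densities of $Y/\theta$ and $Y$ at $z$ is $\theta^P\exp\{(1-\theta^2)\|z\|^2/2\}$. This is $1+O(1/\log n)$ on the ball $\|z\|^2\le10\log n$. The complement of the ball has probability $O(n^{-2})$ under both laws. Hence, uniformly in $S$,
\[
p_S(\theta)=(1+o(1))\,p_S(1)+O(n^{-2}).
\]
Disjoint sets have independent sums. Together with \eqref{rare}, this shows that every family $\mathcal F$ of pairwise disjoint elementary sets satisfies
\begin{equation}\label{product}
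\Pr(\text{all }S\in\mathcal F\text{ pass at level }\theta)=\exp\Big\{-\sum_{S\in\mathcal F}p_S(1)\Big\}+o(1).
\end{equation}

\medskip\noindent\emph{Step 3: the law of $M$.} We show that
\begin{equation}\label{lawM}
\Pr(M\le\theta)=e^{-\nu_n}+o(1)\qquad\text{for }\theta=1+O(\zeta).
\end{equation}
Call the rows of $\A_l$ \emph{principal} if $\lambda N_l\le\gamma T_l$, and call its columns principal otherwise. The principal sets of all blocks are pairwise disjoint.

If $\lambda N_l\le\gamma T_l$, then \eqref{zlow} for a cell gives $2\gamma T_l\ge\sigma$. A column of that block thus has $D(S)\ge\delta\sigma N_l/2$, so $z_S\ge\delta\sqrt m/2$. By \eqref{tail}, $p_S(1/2)=O(n^{-2})$. The other case is symmetric. Rows and columns that are not principal can therefore be ignored in both $M$ and $\nu_n$.

It remains to decouple the cells from the principal sets. Define $\epsilon'_u=\epsilon_u$ if the cell $u$ passes at level $\theta$. Otherwise draw $\epsilon'_u$ independently from the law of $\epsilon_u$ conditioned on passing. Then $\epsilon'$ has the law of $\epsilon$ conditioned on all cells passing, and $|\epsilon'_u|\le|\epsilon_u|$. The expected number of changed cells is bounded, and $\max_u|\epsilon_u|=O_p(\sqrt{\log n})$. Hence
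\[
\sum_u\|x_u\|\,|\epsilon'_u-\epsilon_u|=O_p(\sqrt{\log n}).
\]
Every principal set has $\zeta D(S)\ge\zeta\sigma\sqrt{\delta m}\gg\sqrt{\log n}$. Consider the conditional probability that all principal sets pass at level $\theta$, given that all cells do. Up to $o(1)$, it lies between the unconditional probabilities at levels $\theta-\zeta$ and $\theta+\zeta$. Applying \eqref{product} to the cells and to the principal sets proves \eqref{lawM}.

\medskip\noindent\emph{Step 4: from errors to residuals.} For $S\subset\A_l$,
\[
g(S)-\xi(S)=-\sum_{u\in S}x_ux_u^\top(\ta_l-\alpha_l^0).
\]
The proof of Theorem \ref{th:or}(i), with $\Sigma_l\succeq c_2|\A_l|I_P$, gives $\|\ta_l-\alpha_l^0\|\le2\sigma\{P\log n/(c_2|\A_l|)\}^{1/2}$ for all $l$, with probability tending to one. An elementary set has $|S|/|\A_l|\le1/(\delta m)$. On that event, for a constant $C$ and all elementary $S$,
\begin{equation}\label{resid}
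\|g(S)-\xi(S)\|\le C\sigma\sqrt{|S|}\sqrt{\log n/m}\le\zeta D(S).
\end{equation}
By \eqref{cut}, $\Lambda\le1$ then implies $M\le1+\zeta$. With \eqref{lawM}, this proves the second half of \eqref{goal}.

\medskip\noindent\emph{Step 5: sufficiency.} Call $S$ \emph{large} if it does not pass at level $\varrho/2$. By \eqref{rare}, this has probability at most $\zeta/2$. By Hoeffding's inequality, a given row of $\A_l$ has more than $\zeta T_l$ large cells with probability at most $\exp(-\zeta^2m/2)$. The same bound applies to a column having more than $\zeta N_l$ large cells. It also applies to a block having more than $\zeta N_l$ large rows, or more than $\zeta T_l$ large columns. There are at most $4n$ such events, so with probability tending to one none occurs and \eqref{resid} holds.

Work on this event. Let $\theta=1-16\zeta/\delta$, and suppose that $M\le\theta-\zeta$. By \eqref{resid}, the demand $d=g/\theta$ has $\|d(S)\|\le D(S)$ for all elementary $S$. Every set that is heavy for $d$ is large, because $\varrho\theta-\zeta\ge\varrho/2$. Lemma \ref{lem:peel}, applied in each block, gives
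\[
\Lambda\le\theta(1+8\zeta/\delta)<1.
\]
With \eqref{lawM}, this proves the first half of \eqref{goal}. \qed

\subsection*{Proof of Theorem \ref{th:gen}}

\begin{lemma}\label{lem:iso}
Consider a connected graph on $U\cup\{o\}$, where $|U|=k$, with edge weights $c_e>0$. For $1\le s\le k$, let $\bar h(s)$ be the least total weight of the edges leaving a set $S\subset U$ with $|S|\ge s$. Extend each $f\in\R^U$ by $f_o=0$. Then there are vectors $r_e\in\R^U$ such that
\[
f=\sum_ec_e(\nabla_ef)\,r_e\quad\text{for all }f\in\R^U,\qquad \max_e\|r_e\|^2\le1920\sum_{s=1}^k\bar h(s)^{-2}.
\]
\end{lemma}

\begin{proof}
\emph{Step 1: reduction to a trace.} Write $\nabla_ef=b_e^\top f$. Let $\mathcal R$ be the affine set of families $(r_e)$ with $\sum_ec_er_eb_e^\top=I$. For a strictly positive probability vector $\mu$ on the edges, put
\[
\omega_e=c_e^2/\mu_e,\qquad \Lap=\sum_e\omega_eb_eb_e^\top.
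\]
The matrix $\Lap$ is positive definite. The family $r_e=(\omega_e/c_e)\Lap^{-1}b_e$ lies in $\mathcal R$ and satisfies
\[
\sum_e\mu_e\|r_e\|^2=\sum_e\omega_e\|\Lap^{-1}b_e\|^2=\tr\Lap^{-1}.
\]
The function $\sum_e\mu_e\|r_e\|^2$ is convex in $r$ and linear in $\mu$, and the simplex is compact. The minimax theorem gives
\[
\min_{r\in\mathcal R}\max_e\|r_e\|^2=\sup_\mu\inf_{r\in\mathcal R}\sum_e\mu_e\|r_e\|^2.
\]
The minimum is attained by coercivity. The supremum may be restricted to strictly positive $\mu$, because every $\mu$ is bounded by $(1+c)\mu'$ for some strictly positive $\mu'$, with $c>0$ arbitrarily small. It therefore suffices to prove that $\tr\Lap^{-1}\le1920\sum_s\bar h(s)^{-2}$ for each such $\mu$.

For $t>0$ let $G_t=(I+t\Lap)^{-1}$. By the maximum principle, this symmetric matrix has nonnegative entries and row sums at most one. Integrating over each eigenvalue gives
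\begin{equation}\label{trace}
\tr\Lap^{-1}=2\int_0^\infty\tr G_t^3\,dt.
\end{equation}

\emph{Step 2: a maximal inequality.} For $v\in U$ and $\ell>0$,
\begin{equation}\label{maximal}
\#\{u:\ \sup_tG_t(u,v)>\ell\}\le1/\ell.
\end{equation}
This is a form of the maximal ergodic inequality \citep{DS}, and we include a proof by balayage. Let $\phi$ minimize $\frac12\phi^\top\Lap\phi-\phi^\top(\one_{\{v\}}-\ell\one)$ over $\phi\ge0$. Then $\Lap\phi\ge\one_{\{v\}}-\ell\one$, with equality on $S=\{\phi>0\}$. Since $\phi$ vanishes off $S$, we have $\one_S^\top\Lap\phi\ge0$, and so $\ell|S|\le1$. Moreover,
\[
G_t\one_{\{v\}}\le\ell\one+G_t\Lap\phi=\ell\one+t^{-1}(\phi-G_t\phi).
\]
Off $S$ the right side is at most $\ell$. This proves \eqref{maximal}.

Let $m_u(\ell)$ be the $\mu$-mass of the edges having an endpoint $v\in U$ with $\sup_tG_t(u,v)>\ell$. By \eqref{maximal}, each edge is counted for at most $2/\ell$ values of $u$. Hence
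\begin{equation}\label{mass}
\sum_um_u(\ell)\le2/\ell.
\end{equation}

\emph{Step 3: level sets.} Let $n_{u,t}(\ell)=\#\{v:G_t(u,v)\ge\ell\}$, which is at most $\min(k,1/\ell)$. Fix $u,t,\ell$. Put $f=G_t\one_{\{u\}}$ and $\psi=\min\{(f-\ell)_+,\ell\}$. Since $\psi$ is a nondecreasing $1$-Lipschitz function of $f$, and $f+t\Lap f=\one_{\{u\}}$,
\[
t\sum_e\omega_e(\nabla_e\psi)^2\le t\,\psi^\top\Lap f=\psi_u-\psi^\top f\le\ell.
\]
An edge with $\nabla_e\psi\ne0$ has an endpoint where $f>\ell$, so it is counted in $m_u(\ell)$.

Suppose that $n_{u,t}(2\ell)\ge s$. Then $\{\psi>z\}$ has at least $s$ elements for $0\le z<\ell$. Since $c_e=\sqrt{\mu_e\omega_e}$, the co-area formula and the Cauchy--Schwarz inequality give
\[
\ell\,\bar h(s)\le\sum_ec_e|\nabla_e\psi|\le\{m_u(\ell)\,\ell/t\}^{1/2}.
\]
Thus $t\le m_u(\ell)/\{\ell\bar h(s)^2\}$. Replace $\ell$ by $\ell/2$ and use \eqref{mass} to obtain
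\[
\sum_u\operatorname{Leb}\{t:\ n_{u,t}(\ell)\ge s\}\le\frac{8}{\ell^2\bar h(s)^2}.
\]
The left side vanishes for $\ell>1/s$. Since $j^2\le\sum_{s=1}^j2s$ for every integer $j\ge0$,
\begin{equation}\label{levels}
\sum_u\int_0^\infty\!\!\int_0^\infty\ell^2n_{u,t}(\ell)^2\,d\ell\,dt\le\sum_{s=1}^k2s\int_0^{1/s}\frac{8\,d\ell}{\bar h(s)^2}=16\sum_{s=1}^k\bar h(s)^{-2}.
\end{equation}

\emph{Step 4: the trace in terms of level sets.} Fix $t$ and write $G=G_t$. Each term of $\tr G^3$ is a product over a triangle, which can be rotated so that its smallest factor is opposite the first vertex. Hence
\[
\tr G^3\le3\sum_u\sum_{v,v'}G(u,v)G(u,v')\min\{G(u,v),G(u,v')\}.
\]
Let $a_1\ge\dots\ge a_k$ be the entries of row $u$. The inner double sum is at most $2\sum_{i\le j}a_ia_j^2$. By the arithmetic--geometric mean inequality,
\[
a_ia_j^2\le\tfrac13(i/j)^{4/3}a_i^3+\tfrac23(j/i)^{2/3}a_j^3.
\]
We have $\sum_{j\ge i}(i/j)^{4/3}\le4i$ and $\sum_{i\le j}(j/i)^{2/3}\le3j$. Therefore
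\[
\sum_{i\le j}a_ia_j^2\le\frac{10}3\sum_jja_j^3\le\frac{10}3\sum_j(2j-1)a_j^3=10\int_0^\infty\ell^2n_{u,t}(\ell)^2\,d\ell.
\]
So $\tr G_t^3\le60\sum_u\int_0^\infty\ell^2n_{u,t}(\ell)^2\,d\ell$. Combining this with \eqref{trace} and \eqref{levels} gives the bound, with constant $2\cdot60\cdot16=1920$.
\end{proof}

\subsubsection*{Proof of part (i)}

On a block with one cell, $g=0$. Fix a block $U=\A_l$ with $k\ge2$ cells. Let $\eta=D(S_*)/|S_*|$ be the minimum of $D(S)/|S|$ over $1\le|S|\le k/2$. Keep the internal links, and join every cell to a new vertex $o$ by an edge of weight $\eta$.

In this graph, a set of more than $k/2$ cells has boundary weight at least $\eta k/2$. So $\bar h(s)\ge\min\{h_l(s),\eta k/2\}$ for $s\le k/2$, and $\bar h(s)\ge\eta k/2$ otherwise. Using \eqref{kI},
\[
\sum_{s=1}^k\bar h(s)^{-2}\le\I_n^2+\frac{4}{\eta^2k}\le\I_n^2+\frac{2|S_*|}{D(S_*)^2}\le3\I_n^2.
\]
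Lemma \ref{lem:iso} gives nonrandom vectors $r_e$ with $\|r_e\|\le76\I_n$. Put $F_e=\sum_{u\in U}r_e(u)g_u$.

Let $f:U\to\R^P$ have mean $\bar f$, and apply the lemma to each coordinate of $f-\bar f$. Since $g(U)=0$, inequality \eqref{cheeger} gives
\[
\sum_{u\in U}g_u^\top f_u\le\max_e\|F_e\|\Big\{V(f)+\eta\sum_{u\in U}\|f_u-\bar f\|\Big\}\le3\max_e\|F_e\|\,V(f).
\]
The enlarged blocks have at most $n^2$ edges in total. By \eqref{tail} with $s=\sqrt{6\log n}$, with probability at least $1-2P/n$ all of them satisfy $\|F_e\|\le76\sigma B\I_n\sqrt{6\log n}$. Since $3\cdot76\sqrt6<560$, this proves the first bound in \eqref{upper}. The second follows from \eqref{kI}. The last assertion follows from Lemma \ref{lem:kkt}(i) and Theorem \ref{th:or}(i). \qed

\subsubsection*{Proof of part (ii)}

By \eqref{sandwich} and \eqref{cut}, the probability is at most $\Pr\{\|g(S)\|\le D(S)\}$. The first coordinate of $g(S)$ is $\one_S^\top(I-H)\epsilon$, which is centered normal with standard deviation $\sigma\|(I-H)\one_S\|$. This gives the first bound. If $P=1$ and $|S|\le|\A_l|/2$, then
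\[
\|(I-H)\one_S\|^2=|S|(1-|S|/|\A_l|)\ge|S|/2.
\]
Choosing $S$ to attain $\kappa_n$ gives the second bound. \qed

\subsubsection*{Proof of part (iii)}

\emph{The first sequence.} A \emph{gadget} of depth $0$ is one edge between two terminals. A gadget of depth $j\ge1$ has two terminals and a center, and each terminal is joined to the center by three gadgets of depth $j-1$ in parallel. By induction, a gadget of depth $j$ has $6^j$ edges and its terminals have degree $3^j$. It also contains $3^j$ edge-disjoint paths between the terminals, all passing through the center when $j\ge1$.

Take one gadget of depth $J$, and let $R=1000^J$. Give the center of each sub-gadget of depth $j$ the mass $R9^j$, and give each of the two outer terminals the mass $R9^J$. The nonterminal vertices of a gadget of depth $j$ have total mass
\[
R\sum_{i=1}^j6^{j-i}9^i\le3R9^j.
\]
The total mass $k$ thus lies between $3R9^J$ and $5R9^J$.

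Now form a panel. Each vertex is an individual. Each edge is a period in which $\A_1$ contains exactly the two endpoints. Add periods in which $\A_1$ contains a single individual, until each row of $\A_1$ has as many cells as the mass of its vertex. For each individual, let the cells outside $\A_1$ form one further block.

Then $N\le6^J$, $T=k-6^J\asymp9000^J$, $L=N+1$ and $\A_{\min}\ge R9^J\ge T/5$. Since $T\gg N^5$, we have $\A_{\min}\gg L^{1/2}n^{3/4}$. Also $\log n\asymp J$.

\medskip\noindent\emph{The isoperimetric constant.} We show that $\kappa_n\le2\sqrt R/\lambda$. The blocks other than $\A_1$ are complete graphs and contribute at most $1/\lambda$. Let $S\subset\A_1$ have $1\le|S|\le k/2$, and suppose that $q$ internal links leave it.

Color a vertex red if $S$ contains more than half of its row, and blue otherwise. Let $S'$ be the union of the red rows. In each row, the number of cells of $S\triangle S'$ is at most the number of horizontal links cut by $S$. Each cell has at most one vertical internal link. Hence $|S\triangle S'|\le q$, and at most $q$ edges have ends of different colors.

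Call a gadget of depth $j\ge1$ \emph{mixed} if its terminals and center do not all have the same color. Because of the disjoint paths, a mixed gadget contains at least $3^j$ two-colored edges. If the whole gadget is mixed, the smaller color class has mass at most $k/2\le3Rq^2$.

Otherwise, descending through the sub-gadgets shows that every vertex whose color differs from that of the outer terminals is a nonterminal vertex of a maximal mixed gadget. The maximal mixed gadgets are edge-disjoint. If their depths are $j_1,j_2,\dots$, the mass of these vertices is at most
\[
3R\sum_i9^{j_i}\le3R\Big(\sum_i3^{j_i}\Big)^2\le3Rq^2.
\]
In both cases, $|S|\le\min(|S'|,k-|S'|)+q\le4Rq^2$. Since $D(S)=\lambda q$, the bound on $\kappa_n$ follows.

\medskip\noindent\emph{A lower bound on $\Lambda$.} Let $X_v$ be the sum of the errors in the row of $\A_1$ belonging to vertex $v$. We define a function $f$ on $\A_1$ that is constant on rows. Give the outer terminals the values $\frac12$ and $-\frac12$, and descend through the gadgets. If the terminals of a gadget agree, give its center their common value. If they differ, give its center $v$ the value $\frac12\operatorname{sign}(X_v)$.

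A gadget with differing terminals has exactly three children with differing terminals, and any other gadget has none. So there are $3^{J-j}$ such gadgets of depth $j$, and $V(f)=\lambda3^J$. The terminal values of a gadget are independent of $X_v$ at its center. Therefore
\[
E\sum_vf_vX_v=\sum_{j=1}^J3^{J-j}\,\frac{\sigma\sqrt R\,3^j}{\sqrt{2\pi}}=\frac{J\sigma\sqrt R\,3^J}{\sqrt{2\pi}}.
\]
On $\A_1$ we have $g_u=\epsilon_u-\bar\epsilon$, where $\bar\epsilon$ is the block mean. Moreover $E|\bar\epsilon\sum_uf_u|\le\sigma\sqrt k/2$. It follows that, for large $J$,
\[
E\Lambda\ge\Big(\frac{J}{\sqrt{2\pi}}-\frac{\sqrt5}{2}\Big)\frac{\sigma\sqrt R}{\lambda}\ge\frac{J\sigma\kappa_n}{6}.
\]
The variable $\Lambda$ is the supremum of $\epsilon^\top(f-\bar f\one)/V(f)$ over blocks and nonconstant $f$ on a block. By \eqref{sobolev}, it is a $\kappa_n$-Lipschitz function of $\epsilon$. The Gaussian Poincar\'e inequality gives $\operatorname{Var}\Lambda\le\sigma^2\kappa_n^2$. By Chebyshev's inequality, $\Lambda\ge J\sigma\kappa_n/7$ with probability tending to one. Since $J\asymp\log n$, the first claim follows.

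\medskip\noindent\emph{The second sequence.} Let $N=T=2k-1$. Let $\A_1$ consist of the first $k$ periods of individual $1$ and the last $k$ periods of individual $2$. For each individual, let the remaining cells form one further block.

The two rows of $\A_1$ are joined by a single link, so $\kappa_n\ge\sqrt k/\lambda$. Let $S$ be the first row. Send $g(S)=O_p(\sigma\sqrt k)$ across that link, and route the remaining demand in every row of every block by \eqref{clique}. Since $\max_u|g_u|=O_p(\sigma\sqrt{\log k})$,
\[
\Lambda\le\max\Big\{\frac{|g(S)|}{\lambda},\ \frac{2(\max_u|g_u|+|g(S)|)}{\lambda(k-1)}\Big\}=O_p(\sigma\kappa_n).\qquad\qed
\]

\subsection*{Proof of Corollary \ref{cor}}

The proofs of Theorems \ref{th:reg}(i) and \ref{th:gen}(i) show that $\mathcal E\cap\{\Lambda<1\}$ has probability tending to one. On this event take $\widehat\beta=\tb$. The links with $\nabla_e\tb=0$ are then exactly the internal links. The blocks are connected, so they are the components of this set of links. The normal limit follows from Theorem \ref{th:or}(ii). \qed

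\end{document}
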